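# Indefinite Quadratic Programming with M-Matrices in Õ(n²) Solves, and Submodular Minimization under One Sign Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization over a box of a quadratic whose matrix is an M-matrix that need not be symmetric. The Hessian then has nonpositive off-diagonal entries but may be indefinite.

(1) For normalized data and in exact arithmetic, we reach the global minimum to within $\varepsilon$ with an expected $O(n^2\log^5(2n/\varepsilon))$ solves with principal submatrices of the Hessian.

(2) Under the $k$-Cycle hypothesis, no method whose cost is polynomial in the number of digits runs in time $m^{2-\delta}$ on matrices with $m$ nonzeros.

(3) We then treat Hölder continuous, piecewise smooth submodular functions whose second derivative is quasiconcave along nonnegative directions. They can be minimized with a number of value and gradient queries polynomial in $n$, the number of breakpoints and $\log(1/\varepsilon)$. For smooth Lipschitz submodular functions, a fixed sign of the $k$th derivative along nonnegative directions gives such a bound exactly when $k\le3$, or $k=4$ and the sign is negative.

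## 1. Introduction

We consider the bound constrained program

$$\min_x\; f(x)=\tfrac12x^TAx-b^Tx\qquad\text{subject to}\quad 0\le x\le 1. \tag{1.1}$$

Any finite bounds can be brought to this form. Luk and Pagano [15] pose (1.1) for a large sparse M-matrix and judge a method by the number of matrix equations it solves.

DEFINITION 1.1. A *Z-matrix* is a square matrix with nonpositive off-diagonal entries. An *M-matrix* is a Z-matrix with a nonnegative inverse.

In [15] the matrix is replaced by its symmetric part, which is then taken to be an M-matrix. This step excludes some problems. The M-matrix $\begin{pmatrix}1&-4\\0&1\end{pmatrix}$ has an indefinite symmetric part. In fact, every symmetric Z-matrix with a positive diagonal is the symmetric part of a triangular M-matrix. The program as posed is therefore nonconvex, and it can have $2^n$ local minima. It arises in phase field models with obstacles and in the pricing of substitute products [5]. The structure that remains is the following.

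DEFINITION 1.2 [18]. A function is *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$, where $\vee$ and $\wedge$ denote the componentwise maximum and minimum. For a smooth function this means that the Hessian is a Z-matrix.

The positive definite case is solved by the monotone methods of Chandrasekaran [6] and Pang [17]. The direct bound for Pang's method is $O(n^2)$ matrix equations. With lower bounds only, Vladu [20] needs $\tilde O(n^{1/3})$ equations, and Chen, Peng and Wang [7] need nearly linear time for Laplacians.

The indefinite case is tractable when the diagonal is nonpositive (see [5]), when $b\ge0$ [12], or when the graph of $A$ is a forest [8]. The general methods of Bach [4] and of Axelrod, Liu and Sidford [3] discretize the box, at a cost polynomial in $1/\varepsilon$. The natural semidefinite relaxations have a gap [5, 21], and [5] records the complexity of (1.1) as open.

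We show that $O(n^2)$ matrix equations, up to logarithmic factors, still suffice for high accuracy in the indefinite case (Section 2). The tool is the partial updating of [15], which moves some of the released variables while keeping all their gradients nonpositive. There the newest variables are updated first. We update the oldest first, and this makes each monotone sweep yield a valid cutting plane.

We next obtain a polylogarithmic dependence on $1/\varepsilon$ for an infinite-dimensional class of submodular functions given only by an oracle (Section 3). We determine exactly which single sign conditions on a derivative permit this, and we give a conditional quadratic lower bound on the time needed for (1.1) (Section 4).

All algorithms work in exact real arithmetic. Their costs are expected values, because Lemma 1.2 uses a randomized method.

NOTATIONS.

(1) $N=\{1,\dots,n\}$. The symbols $x_P$ and $A_{PQ}$ denote subvectors and submatrices, and $e_i$ is a unit vector.

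(2) $g$ is the gradient of $f$, $f^*$ is its infimum on the box, and $\Gamma(x)=f(x)-f^*$. Always $0<\varepsilon<1$.

(3) $m$ is the larger of $n$ and the number of nonzeros of $A$.

(4) For symmetric $A$, a *solve* either solves an equation with matrix $A_{PP}$ or reports that $A_{PP}$ is not positive definite, as Cholesky's method does.

(5) An *order polytope* is a subset of $[0,1]^\nu$ cut out by an acyclic family of inequalities $z_a\le z_{a'}$.

(6) For $K\ge2$ and $0<\rho\le1/4$, the *$(K,\rho)$-mesh* divides $[\rho,1-\rho]$ at the points $\rho(1+1/(2K))^k<1/2$, at $1/2$, and at their mirror images. It has $O(K\log(1/\rho))$ closed intervals. Each is shorter than $1/K$ times its distance from $\{0,1\}$.

LEMMA 1.1 [19, p. 85]. A symmetric positive definite Z-matrix has a nonnegative inverse.

LEMMA 1.2. Let $Z\subseteq[0,1]^\nu$ be an order polytope, let $z^*\in Z$ be unknown, and let $0<\beta\le1\le G$. Suppose a procedure returns, for each $z\in Z$, a vector $p$ with $\|p\|_\infty\le G$. Put $\Lambda=\log(2\nu G/\beta)$. With $O(\nu\Lambda)$ calls and $\nu^3\Lambda^{O(1)}$ further operations, we can ensure that $p^T(z-z^*)\le\beta$ at some call.

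Proof. The method of Lee, Sidford and Wong [13] takes a separation oracle for a convex subset of the unit cube. It finds a point of the set or certifies that the set contains no ball of radius $r$. It uses an expected $O(\nu\log(\nu/r))$ calls and $\nu^3\log^{O(1)}(\nu/r)$ further operations.

Run it with $r=\theta/(2\nu)$, where $\theta=\beta/(\nu G)$. Answer a query outside $Z$ with a violated inequality, and a query in $Z$ with $p$. Stop if $p=0$.

If $p^T(z-z^*)>\beta$ at every call, then every answer separates the query from $z^*+\theta(Z-z^*)$. But $Z$ contains a cube of side $1/\nu$, so this set contains a ball of radius $r$. This contradicts the certificate. □

## 2. Indefinite Quadratic Problem

In this section $A$ is any symmetric Z-matrix, and the data are scaled so that

$$\sum_{i,j}|a_{ij}|+\sum_i|b_i|\le1. \tag{2.1}$$

Every monotone path gives a separable lower bound on $f$. This is the continuous form of the greedy inequality of [14] and [4].

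LEMMA 2.1. Let $\gamma$ be a componentwise nondecreasing polygonal path from $0$ to $1$. Let $W_i(t)$ be the integral of $g_i\,d\gamma_i$ over the part of the path on which $\gamma_i\le t$. Then $\sum_iW_i(x_i)\le f(x)$ on the box, with equality on the path.

Proof. Integrate the gradient along $\gamma\wedge x$, which runs from $0$ to $x$. While its $i$th component moves, that component equals $\gamma_i$, and the others are at most those of $\gamma$. Hence $g_i(\gamma\wedge x)\ge g_i(\gamma)$. If $x$ is on the path, then $\gamma\wedge x$ follows $\gamma$ to $x$ and stays there. □

We shall retain only the minimum of each $W_i$ on each of a few intervals. The path must be chosen so that little is lost in doing so.

Fix an integer $J\ge2$, and put

$$T=2^J,\qquad \rho=1/T,\qquad K=\lceil\sqrt{8(J+1)}\,\rceil.$$

Let $I_0,\dots,I_M$ be $[0,\rho]$, the intervals of the $(K,\rho)$-mesh, and $[1-\rho,1]$, in increasing order. Thus $M=O(J^{3/2})$. Put $I_{M+1}=\{1\}$.

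A *schedule* is an array of integers

$$0=\tau_{i0}\le\tau_{i1}\le\dots\le\tau_{iM}\le\tau_{i,M+1}=T,\qquad i\in N.$$

The path is built in stages $s=0,\dots,T$, and variable $i$ enters $I_k$ in stage $\tau_{ik}$. We write $u_i$ for the upper end of its present interval.

To make a variable $q$ leave its interval, we apply a force $\lambda\ge0$ to it. The net gradient and the set of released variables are

$$h=g(x)-\lambda e_q,\qquad P=\{i: x_i<u_i,\ h_i\le0\}.$$

The variables are sorted by age. For $j\ge0$ let $\sigma_j(s)=2^j(\lfloor s/2^j\rfloor-1)$, so that

$$s-2^{j+1}<\sigma_j(s)\le s-2^j. \tag{2.2}$$

During stage $s$, let $S_j$ consist of the variables that entered their present intervals in stage $\sigma_j(s)$ or earlier. Put $S_{-1}=N$. Then

$$N=S_{-1}\supseteq S_0\supseteq\dots\supseteq S_{J+1}=\emptyset.$$

Let $P_j=P\cap S_j$. Level $j$ is *at rest* if $P_j$ is empty, or if $h_{P_j}=0$ and $A_{P_jP_j}$ is positive definite. If a level is at rest, so are all higher levels.

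An *event* occurs when some $x_i$ reaches $u_i$, or when $x_i<u_i$ and a positive $h_i$ falls to zero. Unspecified components of a direction $d$ are zero.

ALGORITHM 2.1 (Settling). Repeat until level $-1$ is at rest:

1. Let $j$ be the highest level not at rest, and let $Q:=P_j$.
2. If $A_{QQ}$ is positive definite, let $d_Q:=-A_{QQ}^{-1}h_Q$. Move from $x$ to $x+d$, stopping early at the first event.
3. Otherwise find by bisection a set $F$ with $P_{j+1}\subseteq F\subset Q$, and an index $i\in Q\setminus F$, such that $A$ is positive definite on $F$ but not on $F\cup\{i\}$. Let $d_i:=1$ and $d_F:=-A_{FF}^{-1}A_{Fi}$. Move along $d$ to the first event. □

ALGORITHM 2.2 (Sweep). Begin stage $0$ with $x:=0$, $\lambda:=0$ and all variables in $I_0$, and settle. For $s=0,\dots,T$:

1. For each $(q,k)$ with $k\ge1$ and $\tau_{qk}=s$, in order of increasing $k$:

   (a) While $x_q<u_q$, raise $\lambda$ until the first event, and then settle. As $\lambda$ rises, keep $x$ fixed if $q\notin P$, and move $x_P$ at the rate $A_{PP}^{-1}(e_q)_P$ if $q\in P$.

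   (b) Set $\lambda:=0$, transfer $q$ to $I_k$, and settle.

2. Let $x^s:=x$. □

We count each raising of $\lambda$ as a move. After stage $0$, nothing happens in a stage without transfers, so such stages are skipped.

LEMMA 2.2.

(1) The vector $x$ is nondecreasing, and $h_i\le0$ whenever $x_i$ moves.

(2) Suppose level $j$ is at rest when a move begins. Then every moving member of $S_j$ has $h_i=0$ throughout the move. At its end, $h_i\ge0$ for all $i\in S_j$ with $x_i<u_i$.

(3) The sweep reaches $x=1$ after $O(nM(J+\log n))$ moves and solves.

Proof. (1) Every direction is supported on $P$ and is nonnegative by Lemma 1.1. Hence $h_i$ cannot increase for a variable that does not move.

In Step 2 of Algorithm 2.1, $h_Q$ is multiplied by a factor in $[0,1]$. In Step 3, $h_F$ is constant, and $(Ad)_i$ is a nonpositive Schur complement. While $\lambda$ rises, $h_P$ stays zero. Thus a member of $P$ keeps $h_i\le0$ and remains in $P$ until it reaches $u_i$.

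(2) In a settling move, the chosen level is lower than $j$. So $P_j\subseteq Q$ in Step 2 and $P_j\subseteq F$ in Step 3. In these cases, and when $\lambda$ rises, $h_{P_j}$ therefore stays zero. The other members of $S_j$ with $x_i<u_i$ start with $h_i>0$, and the move stops before any of these values becomes negative.

(3) By the proof of (1), each variable has at most two events in each interval. There are thus $O(nM)$ events and transfers.

A move without an event is a complete Step 2. It leaves $P$ unchanged and brings the highest restless level to rest. Between consecutive events or transfers, we therefore test and solve at most once on each level, bisect at most once, and raise $\lambda$ at most once. □

Define the *loss* of variable $i$ on a part of the path as $-\int h_i\,dx_i$. It is nonnegative by Lemma 2.2. A *block* is a set $B=\{a2^j,\dots,(a+1)2^j-1\}\subseteq\{0,\dots,T-1\}$. Let $D(B)$ be the total loss incurred by members of $S_j$ during the stages $s$ with $\sigma_j(s)=a2^j$.

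LEMMA 2.3. For every block $B$ and every $s\in B$,

$$D(B)\le\Gamma(x^s)/K^2+\rho.$$

Proof. The stages in question are consecutive, come after $B$, and begin with every level at rest. During them $S_j$ can only lose members. Each member is still in the interval that it occupied at the end of every stage in $B$.

By Lemma 2.2(2), members of $S_j$ incur no loss in a move that begins with level $j$ at rest. Group the other moves into maximal runs. During a run $\lambda$ is constant and only members of $S_j$ move.

A transfer or a change of stage takes place with all levels at rest, and leaves level $j$ at rest. Each run therefore directly follows a move to which Lemma 2.2(2) applies. If $d$ is the total displacement of the run and $h$ is the net gradient at its start, then $h^Td\ge0$. The loss in the run is

$$-h^Td-\tfrac12d^TAd\le-\tfrac12d^TAd.$$

Let $d^1,d^2,\dots$ be the displacements of the runs, and put $v_i=\big(\sum_l(d_i^l)^2\big)^{1/2}$. By Cauchy's inequality, $\sum_ld_i^ld_k^l\le v_iv_k$, with equality for $i=k$. Since $A$ is a Z-matrix,

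$$D(B)\le-\tfrac12\sum_l(d^l)^TAd^l\le-\tfrac12v^TAv.$$

Also $v_i\le\sum_ld_i^l$, which is at most the length of the interval of variable $i$.

Obtain $w$ from $v$ by setting to zero the components whose interval is $I_0$ or $I_M$. By (2.1), $v^TAv\ge w^TAw-2\rho$. For $s\in B$, the mesh property puts both points $x^s\pm Kw$ in the box. Hence

$$K^2w^TAw=f(x^s+Kw)+f(x^s-Kw)-2f(x^s)\ge-2\Gamma(x^s).$$

The three inequalities give the result. □

Let $Z$ be the order polytope $0\le z_{i1}\le\dots\le z_{iM}\le1$, $i\in N$. For the path of a sweep, let $\omega_{ik}$ be the minimum of $W_i$ on $I_k$. With $z_{i0}=0$ and $z_{i,M+1}=1$, define the affine function

$$\ell(z)=\sum_{i\in N}\sum_{k=0}^M(z_{i,k+1}-z_{ik})\,\omega_{ik}.$$

LEMMA 2.4. The sweep with schedule $\tau$ satisfies

$$\ell(\tau/T)\ge f^*+\frac1{2T}\sum_{s<T}\Gamma(x^s)-4(J+1)\rho.$$

Proof. Fix $s<T$, and let variable $i$ occupy $I_k$ at the end of stage $s$. No force has yet been applied to it in this interval. Thus $g_i=h_i\le0$ during its motion in $I_k$ so far, and $W_i$ has not increased there. During its later motion in $I_k$, we have $g_i\ge h_i$. Consequently

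$$\omega_{ik}\ge W_i(x_i^s)-(\text{loss of }i\text{ in }I_k\text{ after stage }s).$$

Sum over $i\in N$ and $s<T$. The left side gives $T\ell(\tau/T)$. The first term on the right gives $\sum_sf(x^s)$, by Lemma 2.1. A loss incurred in stage $s'$ is counted $s'-\tau_{ik}$ times.

If this count is positive, then $i\in S_0$ when the loss is incurred. Let $j$ be the highest level containing $i$ at that moment. Then $\tau_{ik}>\sigma_{j+1}(s')$, so $s'-\tau_{ik}<4\cdot2^j$ by (2.2). The total subtracted is therefore at most

$$4\sum_B|B|\,D(B)\le4(J+1)\sum_{s<T}\big(\Gamma(x^s)/K^2+\rho\big).$$

Here we used Lemma 2.3 and the fact that each $s$ lies in $J+1$ blocks. Finally, $K^2\ge8(J+1)$. □

ALGORITHM 2.3.

1. Choose the least $J\ge2$ for which $(4(J+1)+2nM)/T\le\varepsilon/4$.
2. Apply Lemma 1.2 to $Z$ with $\beta=\varepsilon/4$. At a query $z$, sweep with the schedule $\lfloor Tz\rfloor$ and return the gradient $p$ of $\ell$.
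3. Output the best point $x^s$ found in any sweep. □

THEOREM 2.1. Let $A$ be a symmetric Z-matrix, assume (2.1), and put $L=\log_2(2n/\varepsilon)$. Algorithm 2.3 returns a feasible $x$ with $f(x)\le f^*+\varepsilon$. It uses an expected $O(n^2L^5)$ solves and $O(mn^2L^{O(1)})$ other arithmetic operations.

Proof. Let $x^*$ be a global minimizer, and choose $k_i\le M$ with $x_i^*\in I_{k_i}$. Define $z^*_{ik}=0$ for $k\le k_i$ and $z^*_{ik}=1$ otherwise. For every sweep, Lemma 2.1 gives

$$\ell(z^*)=\sum_i\omega_{ik_i}\le\sum_iW_i(x_i^*)\le f^*.$$

By (2.1), $|W_i|\le1$, so $\|p\|_\infty\le2$. Rounding $z$ to a schedule thus changes $\ell$ by at most $2nM/T$. Lemma 2.4 now gives

$$p^T(z-z^*)\ge\tfrac12\min_s\Gamma(x^s)-\varepsilon/4.$$

At some call the left side is at most $\varepsilon/4$. That sweep contains a point with $\Gamma(x^s)\le\varepsilon$.

We have $J=O(L)$ and $M=O(L^{3/2})$. There are $O(nML)$ sweeps, each with $O(nML)$ moves and solves. A move needs $O(m)$ other operations. This includes updating the $\omega_{ik}$, since each $W_i$ is quadratic along a move. Lemma 1.2 adds $O(n^3L^{O(1)})$ operations. □

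## 3. Problem with a Nonquadratic Objective

We now minimize a submodular function $f:[0,1]^n\to[0,1]$ that is given by an oracle. To allow corners and jumps, we fix *knots* $0=\xi_0<\dots<\xi_r=1$. A *face* is a product of $n$ sets, each of which is a knot or an open interval between consecutive knots. A function of one variable is *quasiconcave* if its upper level sets are intervals. Monotone functions and concave functions have this property.

ASSUMPTION 3.1. On each face:

(1) $f$ is twice continuously differentiable, and the oracle returns its value and its gradient along the face.

(2) $|f(x)-f(y)|\le\|x-y\|_\infty^\alpha$, where $0<\alpha\le1$ is given.

(3) For every $v\ge0$ parallel to the face, the second derivative of $t\mapsto f(x+tv)$ is quasiconcave.

LEMMA 3.1. Let $K>1$, and let $\varphi\in C^2[-K,K]$ have $\varphi(0)=0$ and $\varphi''$ quasiconcave. Then, for at least one choice of sign,

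$$K(K\mp1)\,\varphi'(0)\le K^2\varphi(1)-\varphi(\pm K).$$

Proof. Let $\chi(t)=\varphi(t)-\varphi'(0)t-(\varphi(1)-\varphi'(0))t^2$. Then $\chi(0)=\chi'(0)=\chi(1)=0$. The claim is that $\chi(K)\le0$ or $\chi(-K)\le0$.

Suppose $\chi(-K)>0$. Then $\chi''$ is positive at some negative point, and the set where it is positive is an interval. So for some $t_1\ge0$, we have $\chi''>0$ on $[0,t_1)$ and $\chi''\le0$ on $(t_1,K]$.

It follows that $\chi>0$ on $(0,t_1]$, and hence $t_1<1$. Since $\chi(t_1)\ge0=\chi(1)$, concavity gives $\chi(K)\le0$. □

Let $\rho=(\varepsilon/4)^{1/\alpha}$, and place a scaled copy of the $(K,\rho)$-mesh between each two consecutive knots. List the knots and the mesh intervals in increasing order as $I_1,\dots,I_M$. Then $M=O(rK\alpha^{-1}\log(4/\varepsilon))$. Because $M$ grows only linearly with $K$, we can choose $K=O(n^3r\alpha^{-1}\log(4/\varepsilon))$ so that

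$$K^2\ge384\,n^3M. \tag{3.1}$$

Each $c\in\{1,\dots,M\}^n$ defines a *cell* $I_{c_1}\times\dots\times I_{c_n}$, which lies in one face. Let $\mu(c)$ be the minimum of $f$ on the cell, and let $\mu^*=\min\mu$.

If $x$ and $y$ lie in cells $c$ and $c'$, then $x\vee y$ and $x\wedge y$ lie in cells $c\vee c'$ and $c\wedge c'$. Hence $\mu$ is submodular. This observation goes back to Topkis [18], and is used for convex M-matrix problems with indicator variables in [2].

Every point is within $\rho$ of a cell in its own face, so $\mu^*\le f^*+\varepsilon/4$.

The function need not be convex on a cell. We can nevertheless evaluate $\mu(c)$ with an error that is small relative to $\mu(c)-f^*$.

LEMMA 3.2. With polynomially many queries and operations, we can find a point in cell $c$ whose value $\tilde\mu(c)$ satisfies

$$0\le\tilde\mu(c)-\mu(c)\le16\,\big(\mu(c)-\mu^*+\varepsilon/2\big)/K^2.$$

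Proof. Let $x$ minimize $f$ on the cell, let $y$ be any point of the cell, and put $e=f(y)-f(x)$. Define

$$\varphi_1(t)=f(y+t(x\vee y-y))-f(y),\qquad\varphi_2(t)=f(y+t(x\wedge y-y))-f(y).$$

For $|t|\le K$ the arguments stay in the face, by the mesh property. Both functions therefore satisfy the hypotheses of Lemma 3.1, and both are at least $-\Gamma(y)$.

Submodularity gives $\varphi_1(1)+\varphi_2(1)\le-e$. Each term is at least $-e$, because $x\vee y$ and $x\wedge y$ lie in the cell. Hence each term is nonpositive, and Lemma 3.1 yields

$$\varphi_l'(0)\le\tfrac12\varphi_l(1)+2\Gamma(y)/K^2,\qquad l=1,2.$$

Add the two inequalities, and use $\Gamma(y)=e+\mu(c)-f^*$ and $K\ge4$. We obtain

$$g(y)^T(y-x)\ge e/4-4(\mu(c)-f^*)/K^2. \tag{3.2}$$

Let $w_i$ be the length of $I_{c_i}$. Lemma 3.1, with $2$ in place of $K$ and the directions $\pm w_ie_i$, gives $|w_ig_i(y)|\le5/2$ whenever $w_i>0$. We may thus scale the cell to a unit cube and apply Lemma 1.2 to the gradient, with $\beta=\varepsilon/K^2$. By (3.2), some query has

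$$e\le16(\mu(c)-f^*+\varepsilon/4)/K^2.$$

Return the best query point, and use $f^*\ge\mu^*-\varepsilon/4$. □

These estimates are accurate only on nearly optimal cells. We therefore confine the search to shrinking lattices of cells by collecting implications, in the manner of Iwata, Fleischer and Fujishige [11].

A *threshold* is a pair $(i,k)$ with $i\in N$ and $1\le k\le M+1$. Cell $c$ *passes* it if $c_i\ge k$. A cell *splits* an ordered pair $(a,a')$ of thresholds if it passes $a$ but not $a'$.

For a set $E$ of such pairs, let $\mathcal D(E)$ consist of the cells that split only pairs in $E$. Excluding $(a,a')$ imposes the implication that a cell passing $a$ passes $a'$. Thus $\mathcal D(E)$ is closed under $\vee$ and $\wedge$. The next lemma is a form of the known stability of submodular minimization under noise (cf. [9]).

LEMMA 3.3. Suppose $\mu\le\mu^*+\delta$ on $\mathcal D(E)$, where $\varepsilon/2\le\delta\le1$. Put $\kappa=96nM\delta/K^2$. Let $\mathcal D'$ consist of the cells in $\mathcal D(E)$ that split a given pair. With polynomially many queries and operations, we can report that $\mathcal D'$ is empty, or find $c\in\mathcal D'$ with $\tilde\mu(c)\le\min_{\mathcal D'}\mu+\kappa$.

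Proof. Represent a cell by the incidence vector of the thresholds it passes. Then $\mathcal D'$ is described by implications and fixed coordinates. A transitive closure decides whether it is empty.

If it is not, delete the forced coordinates and identify those that imply each other. The members of $\mathcal D'$ become the integer points of an order polytope of dimension $\nu\le nM$. Let $z^*$ represent a minimizer $c^*$ of $\mu$ on $\mathcal D'$.

Given $z$ in the polytope, switch on the coordinates in decreasing order of $z$, breaking ties so as to respect the implications. This gives a chain $c^0<\dots<c^\nu$ in $\mathcal D'$. Let $p$ assign the increment $\mu(c^l)-\mu(c^{l-1})$ to the coordinate switched on at step $l$.

As in [14], $\mu(c^0)+p^Tz$ is a convex combination of the $\mu(c^l)$. Telescoping along the cells $c^*\wedge c^l$ and using submodularity gives $\mu(c^0)+p^Tz^*\le\mu(c^*)$.

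By Lemma 3.2, $0\le\tilde\mu-\mu\le\eta$ on $\mathcal D'$, where $\eta=32\delta/K^2$. Form $\tilde p$ from $\tilde\mu$ in place of $\mu$. Then $\|\tilde p-p\|_\infty\le\eta$, and

$$\tilde p^T(z-z^*)\ge\min_l\tilde\mu(c^l)-\mu(c^*)-(\nu+1)\eta.$$

Apply Lemma 1.2 with $\beta=\eta$, and return the best cell evaluated. The error is at most $(\nu+2)\eta\le\kappa$. □

ALGORITHM 3.1. Let $E$ contain all pairs of thresholds, and let $\delta:=1$. Repeat while $\delta\ge\varepsilon/2$:

1. Apply Lemma 3.3 to each pair in $E$. Delete the pair if $\mathcal D'$ is empty. Otherwise call the cell found its *witness*.
2. Let $v$ be the least value $\tilde\mu$ of a witness. Delete the pairs whose witnesses have $\tilde\mu>v+\kappa$.
3. Let $\delta:=\delta/2$.

Output the best point evaluated. □

THEOREM 3.1. Let $f:[0,1]^n\to[0,1]$ be submodular and satisfy Assumption 3.1. Algorithm 3.1 returns $x$ with $f(x)\le f^*+\varepsilon$. Its expected number of queries and operations is polynomial in $n$, $r$, $1/\alpha$ and $\log(1/\varepsilon)$.

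Proof. Fix a cell $c^*$ with $\mu(c^*)=\mu^*$. We show that, at the start of each iteration, $c^*\in\mathcal D(E)$ and $\mu\le\mu^*+\delta$ on $\mathcal D(E)$. This is true initially.

Every pair split by $c^*$ has a witness with $\tilde\mu\le\mu^*+\kappa$. Hence $\mu^*\le v\le\mu^*+\kappa$, and none of these pairs is deleted. Every surviving witness has $\mu\le\mu^*+2\kappa$.

Let $c$ belong to the new $\mathcal D(E)$. For all $i,j\in N$ it splits the pair $((i,c_i),(j,c_j+1))$, so this pair has a surviving witness $c^{ij}$. The cell $\bigwedge_jc^{ij}$ is at most $c$, and its $i$th component is at least $c_i$. Therefore

$$c=\bigvee_i\bigwedge_jc^{ij}.$$

The function $\mu-\mu^*$ is nonnegative and submodular, so it is subadditive under both $\vee$ and $\wedge$. By (3.1),

$$\mu(c)-\mu^*\le2n^2\kappa\le\delta/2.$$

This completes the induction.

In the last iterati $\delta<\varepsilon$, so $v\le\mu^*+\varepsilon/4\le f^*+\varepsilon$. There are $O(\log(4/\varepsilon))$ iterations, each with $O(n^2M^2)$ applications of Lemma 3.3. □

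## 4. Hard Problems

We first determine how far Theorem 3.1 extends. For $k\ge1$ and $\sigma=\pm1$, let $\mathcal F(k,\sigma)$ consist of the smooth submodular functions $f:[0,1]^n\to[0,1]$ that are 1-Lipsch in the maximum norm and satisfy

$$\sigma\,\frac{d^k}{dt^k}f(x+tv)\ge0\qquad\text{for all }x\text{ and all }v\ge0.$$

THEOREM 4.1.

(1) Suppose $k\le3$, or $k=4$ and $\sigma=-1$. Then a point with $f\le f^*+\varepsilon$ can be found for every $f\in\mathcal F(k,\sigma)$ with a number of queries and operations polynomial in $n$ and $\log(1/\varepsilon)$.

(2) In every other case, $\Omega(\varepsilon^{-1/k})$ queries are necessary. This holds already for $n=2$, and for randomized methods that succeed with probability $2/3$.

Proof. (1) The cases $k\le2$ are classical. For $k=1$, one of the points $0$ and $1$ is optimal. For $(2,+1)$, the Hessian satisfies $v^THv\ge|v|^TH|v|\ge0$, so $f$ is convex and Lemma 1.2 applies. For $(2,-1)$, some vertex is optimal and [11] applies.

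In the remaining three cases, the second derivative along a nonnegative direction is monotone or concave. Theorem 3.1 applies with $r=\alpha=1$.

(2) Let $u(x)=x+x^2$ if $k=4$, and $u(x)=x+x^2+\sigma x^{k-2}$ if $k\ge5$. The coefficient of $x^k$ in $u^2$ is $1$ or $2\sigma$, respectively. So on some interval $[0,a]$ we have $0\le u\le1$, $u'>0$ and $\sigma(u^2)^{(k)}\ge1$.

On $[0,a]\times[0,1]$, consider

$$f(x,y)=(y-u(x))^2-\psi(x),\qquad|\psi^{(k)}|\le1.$$

Its mixed derivative is $-2u'<0$. The polynomial $y^2-2yu(x)$ has degree less than $k$. The $k$th derivative of $f$ along $v$ is therefore $(u^2-\psi)^{(k)}v_1^k$, which has the required sign.

Take for $\psi$ a rescaled copy of a fixed smooth bump, of height $2\varepsilon$ and width $\Theta(\varepsilon^{1/k})$. It can be placed in any of $R=\Omega(\varepsilon^{-1/k})$ disjoint strips. A correct output must lie in that strip, and the answers to queries outside it do not depend on $\psi$. If the strip is chosen at random, $q$ queries succeed with probability at most $(q+1)/R$.

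A fixed affine change of $x$ and of the values puts these functions in $\mathcal F(k,\sigma)$. □

We now return to (1.1). The *$k$-Cycle hypothesis* [1] asserts that for each $\delta>0$ there is a $k$ such that no algorithm detects a $k$-cycle in a directed graph with $m$ arcs in time $O(m^{2-\delta})$. We take it to cover randomized algorithms.

The idea that accurate entries of an inverse reveal short cycles appears in [16]. We also use Gremban's doubling of a signed matrix [10], and the embedding of a matrix in an orthogonal circuit familiar from quantum computation.

THEOREM 4.2. Let $0<\delta\le1$. Suppose that the optimal value of (1.1), for M-matrices with $m$ nonzeros and $L$-bit data, can be computed to within $2^{-L}$ in time $m^{2-\delta}L^{O(1)}$. Then the $k$-Cycle hypothesis is false.

Proof. Fix $k$, and let a directed graph with $m$ arcs and no isolated vertices be given.

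(1) Color the vertices at random with the residues modulo $k$. Keep only the arcs that raise the color by one. A given $k$-cycle survives with probability at least $k^{-k}$, so a constant number of trials suffices.

Number the vertices of color zero $r=1,\dots,q$, and split each into a source $r$ and a sink $r'$. We must decide whether some $r$ reaches $r'$ in the resulting acyclic graph.

(2) Replace each vertex by a balanced tree of two-way merges followed by a balanced tree of two-way splits. This gives a circuit with $O(m)$ gates and depth $D=O(k\log m)$, $D\ge1$.

Let each gate apply the orthogonal matrix $\frac15\begin{pmatrix}3&4\\4&-3\end{pmatrix}$ to two coordinates. The second input of a split is a fresh coordinate. The second output of a merge is never used again.

The layers are orthogonal matrices $U_1,\dots,U_D$ of order $O(m)$. No path from a source to a sink uses a negative entry. Hence the entry $U_{r'r}$ of $U=U_D\cdots U_1$ is at least $(3/5)^D$ if $r$ reaches $r'$, and is zero otherwise.

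(3) Let $S$ be the symmetric block tridiagonal matrix with zero diagonal blocks, numbered $0,\dots,D$, and subdiagonal blocks $U_1,\dots,U_D$. Put $Q=4I-S$ and $\bar Q=4I-|S|$. The row sums of $|S|$ are below $3$. Thus both matrices are positive definite, and their inverses have maximum norm at most $1$.

The similarity $\mathrm{diag}(I,U_1,U_2U_1,\dots)$ turns $Q$ into $C\otimes I$, where $C$ is tridiagonal $(-1,4,-1)$. Let $\pi_r$ be the sum of the unit vectors for $r$ in block $0$ and for $r'$ in block $D$. Then

$$\tfrac12\pi_r^TQ^{-1}\pi_r=\theta_0+\theta U_{r'r},$$

where $\theta_0=(C^{-1})_{00}$ and $\theta=(C^{-1})_{D0}\ge4^{-D-1}$.

Put $\bar\pi=\sum_r\pi_r$ and $\bar\theta=\bar\pi^T\bar Q^{-1}\bar\pi$. The Neumann series gives $\theta_0$ and $\bar\theta$ to any inverse polynomial accuracy in nearly linear time.

(4) We next let the program select one index $r$. Take a variable $t\in[1,q]$. For each $r$, take variables $u_{ri}\in[0,l_{ri}]$, where $(l_{r1},\dots,l_{r4})=(r-1,1,1,q)$. Define

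$$\Pi=\sum_r\Big[\Big(t-\sum_iu_{ri}\Big)^2+2\sum_{i<j}(l_{ri}-u_{ri})u_{rj}+\tfrac12u_{r2}(1-u_{r2})\Big].$$

The products $u_{ri}u_{rj}$ cancel, so the Hessian is a Z-matrix with a positive diagonal. We have $\Pi\ge0$. Equality holds exactly when $t$ is an integer and each quadruple is filled from left to right with sum $t$.

Moreover, if $\Pi\le\zeta^2$ with $\zeta$ small, the point is within $O(\zeta)$ of such a zero. To see this, take for each $r$ the first $i$ with $l_{ri}-u_{ri}>\zeta$, or $i=4$ if there is none. All later $u_{rj}$ are at most $\zeta$, so the quadruple is within $O(\zeta)$ of the ordered filling with sum $t$. The last term for $r=\lceil t\rceil$ then puts $t$ within $O(\zeta)$ of an integer.

Let $p_r^+=u_{r1}+2u_{r2}+u_{r4}$ and $p_r^-=u_{r1}+2u_{r3}+u_{r4}$. At a zero of $\Pi$, we have $p_r^\pm=t\pm1$ if $r=t$, and $p_r^\pm=t$ otherwise.

(5) Take vectors $y^+$ and $y^-$ with components in $[-q,q]$. Write $y=y^+-y^-$ and $\bar y=y^++y^-$, and define

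$$\Phi=\tfrac12y^TQy+\tfrac12\bar y^T\bar Q\bar y+\tfrac12\bar\theta t^2-\sum_r\pi_r^T(p_r^+y^++p_r^-y^-).$$

The off-diagonal Hessian entries among $y^+$ and $y^-$ are $\pm S_{ij}-|S_{ij}|\le0$. All other cross terms also have nonpositive coefficients.

At a zero of $\Pi$, the final sum equals $t\bar\pi^T\bar y+\pi_t^Ty$. The minimum over $y^\pm$ is then attained within the bounds, at $\bar y=t\bar Q^{-1}\bar\pi$ and $y=Q^{-1}\pi_t$. Its value is $-\theta_0-\theta U_{t't}$.

The range and the Lipschitz constant of $\Phi$ are $m^{O(1)}$. By the estimate in (4), for large $\Lambda$,

$$\big|\min(\Lambda\Pi+\Phi)+\theta_0+\theta\max_rU_{r'r}\big|\le m^{O(1)}\Lambda^{-1/2}.$$

The gap to be detected is at least $\theta(3/5)^D=m^{-O(k)}$. It therefore suffices to take $\Lambda=m^{O(k)}$ and $L=O(k\log m)$.

Delete the fixed variable $u_{11}$ and scale to the unit box. The Hessian has $O(km\log m)$ nonzeros and is the symmetric part of a triangular M-matrix. The assumed method thus detects $k$-cycles in time $O(m^{2-\delta/2})$ for every fixed $k$. □

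## 5. Examples

In each example we scale the variables and the objective to meet the normalizations above. The scale factors enter the costs only through their logarithms. Throughout, $A$ is an arbitrary symmetric Z-matrix.

EXAMPLE 1. Take the five-point Laplacian of [15] and subtract a positive multiple of the identity. Then (1.1) is the discrete phase field energy with a double obstacle potential and an arbitrary load. Theorem 2.1 finds its ground state energy to $L$ digits with $n^2(L+\log n)^{O(1)}$ solves on subgrids.

EXAMPLE 2. Add $\sum_i\phi_i(x_i)$ to the objective of (1.1), where each $\phi_i$ is smooth and Hölder continuous between knots. Theorem 3.1 applies if all the $\phi_i'$ are convex there, or if all are concave there. This covers the Bratu potential $-e^x$, the entropy $x\log x$, and $x^4$ on $x\ge0$.

EXAMPLE 3. Theorem 3.1 also applies if all the $\phi_i''$ are concave between knots. This covers any mixture of $|x|^p$ with $0<p\le1$, $\log(1+|x|)$, and piecewise quadratics, continuous or not. The variables may take either sign.

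EXAMPLE 4. Submodularity and a nonpositive fourth derivative along nonnegative directions are preserved under addition. On a box in the nonnegative orthant, the following functions have both properties on every face:

- any submodular cubic polynomial;
- $\sqrt{a^Tx}$ and $\log(1+a^Tx)$, for $a\ge0$;
- $\log\det(B+\mathrm{diag}\,x)$, for symmetric positive definite $B$.

For the last function, the mixed derivatives are the negated squares of entries of the inverse matrix. Along a nonnegative direction it equals a constant plus $\sum_l\log(1+t\lambda_l)$, with $\lambda_l\ge0$. Theorem 3.1 applies to every nonnegative combination of these functions.

## 6. Conclusion

The program of Luk and Pagano can be solved globally to high accuracy for every M-matrix, symmetric or not. Up to logarithmic factors, the number of matrix equations matches the classical bound for Pang's method in the convex case. A polylogarithmic dependence on the accuracy extends to submodular functions with quasiconcave curvature, and Theorem 4.1 shows that this accounts for every single sign condition of order at least three that allows it.

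Three questions remain open.

- If a solve is charged nearly linear time, our upper bound and our conditional lower bound for sparse problems still differ by a factor of about $n$.
- We have not analyzed rounding errors.
- The separable double well $x^4-x^2$, on an interval with zero in its interior, violates Assumption 3.1, and Theorem 4.1 gives no lower bound for it.

## References

[1] Ancona, B., Henzinger, M., Roditty, L., Vassilevska Williams, V., and Wein, N., "Algorithms and hardness for diameter in dynamic graphs," Proc. ICALP (2019).

[2] Atamtürk, A., and Gómez, A., "Strong formulations for quadratic optimization with M-matrices and indicator variables," Math. Programming 170 (2018), 141–176.

[3] Axelrod, B., Liu, Y.P., and Sidford, A., "Near-optimal approximate discrete and continuous submodular function minimization," Proc. SODA (2020); arXiv:1909.00171.

[4] Bach, F., "Submodular functions: from discrete to continuous domains," Math. Programming 175 (2019), 419–459.

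[5] Burer, S., Natarajan, K., and Willemsen, R., "On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems," arXiv:2504.03996 (revised 2026).

[6] Chandrasekaran, R., "A special case of the complementary pivot problem," Opsearch 7 (1970), 263–268.

[7] Chen, L., Peng, R., and Wang, D., "ℓ₂-norm flow diffusion in near-linear time," arXiv:2105.14629 (2021).

[8] Del Pia, A., and Khajavirad, A., "Treewidth and the complexity of box-constrained quadratic programs," arXiv:2609.35595 (2026).

[9] El Halabi, M., and Jegelka, S., "Optimal approximation for unconstrained non-submodular minimization," Proc. ICML (2020).

[10] Gremban, K.D., Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems, Ph.D. thesis, Carnegie Mellon University (1996).

[11] Iwata, S., Fleischer, L., and Fujishige, S., "A combinatorial strongly polynomial algorithm for minimizing submodular functions," J. ACM 48 (2001), 761–777.

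[12] Kim, S., and Kojima, M., "Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations," Comput. Optim. Appl. 26 (2003), 143–154.

[13] Lee, Y.T., Sidford, A., and Wong, S.C., "A faster cutting plane method and its implications for combinatorial and convex optimization," Proc. FOCS (2015), 1049–1065.

[14] Lovász, L., "Submodular functions and convexity," in Mathematical Programming: The State of the Art, Springer, Berlin (1983), 235–257.

[15] Luk, F.T., and Pagano, M., "Quadratic programming with M-matrices," Report TR 79-396, Department of Computer Science, Cornell University (1979).

[16] Musco, C., Netrapalli, P., Sidford, A., Ubaru, S., and Woodruff, D.P., "Spectrum approximation beyond fast matrix multiplication: algorithms and hardness," Proc. ITCS (2018).

[17] Pang, J.S., "On a class of least-element complementarity problems," Report SOL-76-10, Systems Optimization Lab., Stanford University (1976).

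[18] Topkis, D.M., "Minimizing a submodular function on a lattice," Operations Research 26 (1978), 305–321.

[19] Varga, R.S., Matrix Iterative Analysis, Prentice-Hall, Englewood Cliffs, New Jersey (1962).

[20] Vladu, A., "Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices," arXiv:2504.20619 (2025).

[21] Zhang, J., and Wang, G., "On the Ω(n) SDP relaxation gap for submodular box-constrained quadratic programming," arXiv:2609.03617 (2026).
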